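# COMPETING WITH THE FULL-SAMPLE RISKS OF ARBITRARY TREATMENT EFFECT ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Rolling, Yang, and Velez (2019; hereafter RYV) combine $J$ procedures for estimating a conditional treatment effect $\Delta$. The risk bound in their supplement compares the combination with the candidates fitted to a training fraction of the $n$ observations, and its leading constant is unspecified. This paper asks what remainder is possible when the benchmark is the best candidate fitted to *all* $n$ observations. The candidates may be any bounded procedures.

We determine the exact order of the remainder for leading constant one. Consider a balanced randomized experiment with bounded regression functions, a covariate density bounded above and below on $[0,1]^p$, and a regular error law common to both arms. If $\Delta$ is $\beta$-Hölder with $0\le\beta\le1$, and $\gamma=2\beta/(2\beta+p)$, the optimal remainder is of order

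$$\min\{n^{-\gamma},\ n^{-(1+\gamma)/2}\log J\}. \tag{1}$$

The control regression function needs no smoothness. For $p\le2$, the same order with $\beta=1$ holds in observational studies with overlap, Lipschitz regression functions, and homoscedastic Gaussian errors. For $p=\beta=1$ and fixed $J$, it is $n^{-5/6}$. We also show that when $p=1$, no method attains the remainder of RYV against the full-sample benchmark, whatever leading constant is allowed.

Section 1 contains the upper bounds. Section 1.1 gives an explicit algorithm, and Section 1.2 bounds its risk and presents two existence results. Section 2 contains the lower bounds. The main proofs are in the Appendix.

## 1. COMBINING FULL-SAMPLE FITS

The observations $Z_i=(U_i,T_i,Y_i)$, $1\le i\le n$, are i.i.d., with $U_i\in[0,1]^p$, $T_i\in\{0,1\}$, and

$$Y_i=f_{T_i}(U_i)+\varepsilon_i,\qquad \Delta=f_1-f_0,\qquad e(u)=P(T_i=1\mid U_i=u).$$

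The errors have mean zero given $(U_i,T_i)$. Write $\theta$ for the law of one observation and $R_\theta(\widehat\Delta)=\mathbb E_\theta\|\widehat\Delta-\Delta\|_2^2$, where the norm is that of $L_2(P_U)$. The candidates $\widehat\Delta_{n,1},\dots,\widehat\Delta_{n,J}$ are measurable functions of the whole sample and of $u$. A *combination* is an estimator $\sum_jW_j\widehat\Delta_{n,j}(u)$ whose weights are nonnegative, sum to one, and may depend on the data and on $u$.

The oracle inequalities we know for general procedures hold out data, as in Yang (2001) and RYV, or inflate the noise, as in Nemirovski (2000). For treatment effects, the Q-aggregation of Lan and Syrgkanis (2023) and the selection step of Kim (2026) likewise take the candidates as given or fit them on a separate part of the sample. Full-sample bounds are available in Gaussian fixed-design regression for projection and affine estimators (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018) and for Lipschitz functions of the responses (Bellec and Zhang, 2021). We make no assumption about how a candidate depends on the data.

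### 1.1 The Redrawing Algorithm

In this subsection $e$ is known and lies in $[\kappa,1-\kappa]$, both regression functions are bounded by $A$, and the errors are $N(0,\sigma^2)$ given $(U,T)$ with $\sigma$ known.

**Step 0.** Choose positive prior weights $\omega_j$ summing to one and an integer $1\le D\le n$. Set
$$\alpha=\frac1{2n},\qquad \eta=\{64A^2+2(A^2+\sigma^2)/\kappa^2\}^{-1}.$$
From the first $n_1=\lfloor n/2\rfloor$ observations, denoted $\mathbf Z^{(1)}$, compute any pilot estimates $\tilde f_0,\tilde f_1$ bounded by $A$. To *redraw* an observation with covariate $v$ means to keep $v$ and generate $T'\sim\text{Bernoulli}(e(v))$ and $Y'\sim N(\tilde f_{T'}(v),\sigma^2)$.

**Step 1.** Given the target point $u$, generate a redrawn observation with covariate $u$. Insert it at a uniformly random position among the last $n-n_1$ observations. Call the resulting list $\mathbf z^0$. It has $k=n-n_1+1$ entries.

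**Step 2.** Draw $m$ uniformly from $\{0,\dots,D-1\}$. For $l=1,\dots,m$, pick $i_l$ uniformly from $\{1,\dots,k\}$ and obtain $\mathbf z^l$ from $\mathbf z^{l-1}$ by redrawing entry $i_l$. If $(u_l,t_l,y_l)$ is the entry that was overwritten, set
$$\tilde\delta_l=\frac{y_l\{t_l-e(u_l)\}}{e(u_l)\{1-e(u_l)\}}.$$

**Step 3.** For each $l$ and $j$, fit procedure $j$ to $\mathbf Z^{(1)}$ followed by $\mathbf z^l$ with entry $i_l$ deleted. This data set has exactly $n$ entries. Let $a_{l,j}$ be the fitted value at $u_l$.

**Step 4.** Set $W_{m,j}=\omega_j$, and for $l=m,\dots,1$ let

$$W_{l-1,j}=(1-\alpha)\frac{W_{l,j}\exp\{-\eta(\tilde\delta_l-a_{l,j})^2\}}{\sum_rW_{l,r}\exp\{-\eta(\tilde\delta_l-a_{l,r})^2\}}+\alpha\omega_j. \tag{2}$$

**Step 5.** Return $\overline\Delta(u)=\sum_jW_{0,j}\widehat\Delta_{n,j}(u)$.

The algorithm corrupts the sample one entry at a time and learns the weights while undoing the corruption. A single synthetic entry in a random position is hard to detect, which is the idea behind sample amplification by shuffling (Axelrod et al., 2024). Our analysis uses this fact for one entry only, so a candidate may behave arbitrarily on the later, heavily corrupted lists. Equation (2) is the fixed-share update of Herbster and Warmuth (1998). Its floor $\alpha\omega_j$ limits the harm that those lists can do.

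### 1.2 Risk Bounds

**Regularity Conditions**

1. *Boundedness and overlap:* $\|f_0\|_\infty,\|f_1\|_\infty\le A$, $\|\widehat\Delta_{n,j}\|_\infty\le2A$, and $\kappa\le e\le1-\kappa$, where $0<\kappa\le1/2$.

2. *Covariates:* $P_U$ has a density between $\underline c>0$ and $\overline c<\infty$.

3. *Errors:* Given $(U,T)=(u,t)$, the error has a positive density $\phi_u$ that does not depend on $t$. Its variance is at most $B$, it satisfies $\phi_u(x)\ge1/B$ for $|x|\le A+1$, and
$$\int(1+x^2)\frac{\{\phi_u(x-d)-\phi_u(x)\}^2}{\phi_u(x)}\,dx\le Bd^2\qquad\text{for }|d|\le4A.$$
The densities $\phi_u$ need not be known. Gaussian, Laplace, and $t$ errors with a fixed number of degrees of freedom above two qualify, with any scale function bounded away from zero and infinity.

4. *Smoothness of the effect:* $|\Delta(u)-\Delta(u')|\le L\|u-u'\|^\beta$, where $0\le\beta\le1$.

**Theorem 1.** *Assume condition 1, known $e$, and $N(0,\sigma^2)$ errors with known $\sigma$. Let $\rho_\theta=\mathbb E_\theta(\|\tilde f_0-f_0\|_2^2+\|\tilde f_1-f_1\|_2^2)$. The algorithm of Section 1.1 satisfies*

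$$R_\theta(\overline\Delta)\le\min_j\left\{R_\theta(\widehat\Delta_{n,j})+C\left(\sqrt{\frac{\rho_\theta}{n}}+\frac1D\right)\log\frac{2n}{\omega_j}\right\},$$

*where $C$ depends only on $A$, $\kappa$, and $\sigma$.*

The next result removes the factor $\log n$ and the need to estimate $f_0$ or know the error law. Put $\lambda_j=2+\log(1/\omega_j)$.

**Theorem 2.** *Let $\Theta_R$ be the set of laws with a given propensity function $e$ that satisfy conditions 1–4. For any candidates bounded by $2A$, there is a combination $\overline\Delta$ such that, for every $\theta\in\Theta_R$,*

$$R_\theta(\overline\Delta)\le\min_j\left\{R_\theta(\widehat\Delta_{n,j})+C\lambda_j\,n^{-(1+\gamma)/2}\right\}.$$

*The constant $C$ depends only on $p$ and the constants in the conditions.*

We now let the propensity function be unknown and arbitrarily rough, as in RYV.

**Theorem 3.** *Let $\Theta_O$ be the set of laws satisfying conditions 1 and 2 for which $f_0$ and $f_1$ are $L$-Lipschitz and the errors are $N(0,\sigma^2)$, with an unknown constant $\sigma\in[\underline\sigma,\overline\sigma]\subset(0,\infty)$. For any candidates bounded by $2A$, there is a combination $\overline\Delta$ such that, for every $\theta\in\Theta_O$,*

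$$R_\theta(\overline\Delta)\le C\left(\frac{\log n}{n}\right)^{2/p}+\min_j\left\{R_\theta(\widehat\Delta_{n,j})+C\lambda_j\,n^{-(p+4)/(2p+4)}\right\}.$$

*The constant $C$ depends only on $p$ and the constants defining $\Theta_O$.*

**Proof.** See the Appendix for all three theorems.

**Remarks**

1. Theorem 3 concerns the i.i.d. Gaussian version of the setting of Corollary 1 in the supplement of RYV. It has leading constant one and full-sample risks. It contains no variance estimation term, and the candidates need not be smooth. For fixed $J$ and $p\ge2$, its remainder is also of smaller order than their $(\log n/n)^{1/p}$. For $p=1$ it is larger, and Section 2 shows that it must be.

2. The weights in Theorems 2 and 3 come from a minimax argument. They depend on the candidate procedures and the model, but not on $\theta$. We do not claim that they can be computed efficiently. The explicit algorithm needs at most $JD$ fits per target point. If both regression functions are $\beta$-Hölder and condition 2 holds, histogram pilots and $D=\lceil n^{(1+\gamma)/2}\rceil$ give it the remainder $Cn^{-(1+\gamma)/2}\log(2n/\omega_j)$.

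3. Luo and Barber (2024) establish limits on black-box inference about an algorithm's performance when no distributional assumptions are made. Our assumptions concern the noise rather than the algorithms. They make a synthetic observation hard to distinguish from a real one.

## 2. LOWER BOUNDS

### 2.1 Setup

For a model $\Theta$ and a leading constant $C_*\ge1$, define the optimal remainder

$$\mathcal P_n(C_*,J,\Theta)=\sup_{\widehat\Delta_{n,1},\dots,\widehat\Delta_{n,J}}\ \inf_{\widehat\Delta}\ \sup_{\theta\in\Theta}\Big\{R_\theta(\widehat\Delta)-C_*\min_jR_\theta(\widehat\Delta_{n,j})\Big\}.$$

The candidates are bounded by $2A$. The infimum is over all estimators, which may use complete knowledge of the candidate procedures.

Let $\Theta_0$ be the model in which $U$ is uniform, $e\equiv1/2$, $f_0\equiv0$, the errors are $N(0,\sigma^2)$ with $\sigma$ known, and $\Delta$ is bounded by $A$ and satisfies condition 4.

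### 2.2 Results

**Theorem 4.** *There are positive $c$ and $n_0$, depending only on $(A,L,\beta,p,\sigma)$, such that the following hold for $n\ge n_0$.*

*(i) For all $J\ge2$,*
$$\mathcal P_n(1,J,\Theta_0)\ge c\min\{n^{-\gamma},\ n^{-(1+\gamma)/2}\log J\}.$$

*(ii) For every $C_*\ge1$ there are $c_*>0$ and $J_*$, not depending on $n$, such that for all $J\ge J_*$,*
$$\mathcal P_n(C_*,J,\Theta_0)\ge c_*\min\left\{n^{-\gamma},\ \frac{(\log J)^2}{n}\log\Big(2+\frac{n^{1-\gamma}}{(\log J)^2}\Big)\right\}.$$

*In both parts, the true effects and the fitted functions can be taken to be infinitely differentiable, bounded by $A$, and to satisfy condition 4.*

**Proof.** See the Appendix.

**Corollary 1.** *For large $n$ and uniformly in $J\ge2$, $\mathcal P_n(1,J,\Theta)$ has the order (1) in each of these cases:*

*(a) $\Theta=\Theta_R$, with $e\equiv1/2$ and $B$ large enough that condition 3 admits a Gaussian law;*

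*(b) $\Theta=\Theta_O$, with $p\le2$ and $\beta=1$.*

**Proof.** Both models contain a model $\Theta_0$, so Theorem 4 gives the lower bound. For the upper bound, use Theorem 2 or 3 with $\omega_j=1/J$, or ignore the candidates and use the pilot estimator in (A.4), whose risk is $O(n^{-\gamma})$. For $p\le2$, the first term in Theorem 3 is of smaller order than the last. ∎

**Corollary 2.** *Let $p=\beta=1$. For every $C_*\ge1$ there is a fixed $J$ with the following property. For all large $n$ there are $J$ candidates, bounded and smooth as in Theorem 4, for which no estimator satisfies*

$$R_\theta(\widehat\Delta)\le C_*\left\{\frac{\log n}{n}(1+\log J)+\min_jR_\theta(\widehat\Delta_{n,j})\right\}\quad\text{for all }\theta\in\Theta_0.$$

**Proof.** For fixed $J\ge J_*$ and large $n$, the bound in Theorem 4(ii) is at least $c_*(\log J)^2\log n/(4n)$. Choose $J$ so that $c_*(\log J)^2>4C_*(1+\log J)$. ∎

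**Remarks**

4. Corollary 2 shows that the training size $n_1$ in the theorem of RYV cannot be replaced by $n$, even if their algorithm is replaced by any other. Their variance terms vanish here, because each candidate can report the true $\sigma$.

5. For candidates that do not depend on the data, a remainder of order $(\log J)/n$ is attainable in $\Theta_0$ (Juditsky, Rigollet, and Tsybakov, 2008). This improves on $n^{-\gamma}$ until $\log J$ reaches order $n^{1-\gamma}$. Against full-sample risks, the worst-case benefit ends at the square root of that value, for every leading constant.

6. The candidates in Theorem 4 are Bayes rules, each of which assumes different values for about $\log_2J$ hash bits of the true function. As hash bits are revealed, the Bayes risk falls abruptly, so a few bits are worth much more than their number divided by $n$. We use random binning (Cover, 1975) and the square-root transition window of coding theory (Polyanskiy, Poor, and Verdú, 2010). Reeves, Xu, and Zadik (2019) study a related abrupt transition in sparse regression.

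7. Two questions are not settled here. For $C_*>1$, our upper and lower bounds match only when $\log J$ is at least of order $n^{(1-\gamma)/2}$. For $p\ge3$, we do not claim that the first term in Theorem 3 is necessary.

## APPENDIX

The constants $c$ and $C$ may change from line to line. Let $H=\{T-e(U)\}/[e(U)\{1-e(U)\}]$, so that $|H|\le1/\kappa$ and $\mathbb E(HY\mid U)=\Delta(U)$.

### Proof of Theorem 1

Fix $\theta$ and $j$. Let $W^{[m]}(\mathbf z)$ be the random weight vector produced by Steps 2–4 from a list $\mathbf z$ at depth $m$, and let $\overline\Delta^{[m]}$ be the estimator at that depth. Let $\Phi_m(\mathbf z)$ be the mean of $-\log W_j^{[m]}(\mathbf z)$ over the algorithm's randomness, with $\mathbf Z^{(1)}$ fixed. Then $\Phi_0=\log(1/\omega_j)$ and $0\le\Phi_m\le\log(2n/\omega_j)$.

Let $\mathbf S$ be a list of $k$ i.i.d. observations from $\theta$, independent of $\mathbf Z^{(1)}$. Form $\mathbf S'$ by redrawing a uniformly chosen entry $i$, and put $W=W^{[m]}(\mathbf S')$. Let $a_r$ be the value at $U_i$ of procedure $r$ fitted to $\mathbf Z^{(1)}$ and the other $k-1$ entries. Write $\bar a=\sum_rW_ra_r$, and let $\tilde\delta=H_iY_i$ be computed from the original entry.

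The triple $(\mathbf Z^{(1)},\mathbf S',i)$ has the law produced by Step 1 when $u\sim P_U$. Given this triple and $W$, the original pair $(T_i,Y_i)$ has its true conditional law given $U_i$. Hence

$$\mathbb E\{(\tilde\delta-\bar a)^2-(\tilde\delta-a_j)^2\}=R_\theta(\overline\Delta^{[m]})-R_\theta(\widehat\Delta_{n,j}).$$

We next use an exponential moment argument of the kind in Juditsky et al. (2008). Under the same conditioning, $\tilde\delta-\Delta(U_i)$ is sub-Gaussian with variance proxy $\nu^2=(A^2+\sigma^2)/\kappa^2$. Put $y_r=a_r-\bar a$ and $x_r=2\eta y_r\{\Delta(U_i)-\bar a\}$. The choice of $\eta$ gives $|x_r|\le1/2$ and $x_r^2\le(\eta-2\eta^2\nu^2)y_r^2$. So the conditional mean of $\exp[\eta\{(\tilde\delta-\bar a)^2-(\tilde\delta-a_r)^2\}]$ is at most

$$\exp\{x_r+(2\eta^2\nu^2-\eta)y_r^2\}\le \exp(x_r-x_r^2)\le1+x_r.$$

Since $\sum_rW_rx_r=0$, Jensen's inequality yields
$$\mathbb E\log\sum_rW_r\exp\{-\eta(\tilde\delta-a_r)^2\}\le-\eta\,\mathbb E(\tilde\delta-\bar a)^2.$$

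Applying update (2) to $W$, with $\tilde\delta$ and the $a_r$, produces $W^{[m+1]}(\mathbf S)$. Drop the term $\alpha\omega_j$, take logarithms, and use $-\log(1-\alpha)\le1/n$. This gives

$$\eta\{R_\theta(\overline\Delta^{[m]})-R_\theta(\widehat\Delta_{n,j})\}\le\mathbb E\Phi_m(\mathbf S')-\mathbb E\Phi_{m+1}(\mathbf S)+1/n. \tag{A.1}$$

Let $L_l$ be the ratio of the redrawing density to the true density, evaluated at entry $l$ of $\mathbf S$. Given $\mathbf Z^{(1)}$, the $L_l$ are i.i.d. with mean one. Also,
$$\mathbb E(L_l-1)^2=\mathbb E\exp\{(\tilde f_T-f_T)^2(U)/\sigma^2\}-1\le C\rho_\theta.$$
A change of measure and the Cauchy–Schwarz inequality give

$$\mathbb E\Phi_m(\mathbf S')-\mathbb E\Phi_m(\mathbf S)=\mathbb E\Big\{\Phi_m(\mathbf S)\frac1k\sum_{l=1}^k(L_l-1)\Big\}\le\sqrt{\frac{C\rho_\theta}{k}}\log\frac{2n}{\omega_j}.$$

Insert this into (A.1) and average over $m=0,\dots,D-1$. The terms $\mathbb E\Phi_m(\mathbf S)-\mathbb E\Phi_{m+1}(\mathbf S)$ telescope, and their average is at most $D^{-1}\log(1/\omega_j)$. The result follows because $k\ge n/2$ and $D\le n$. ∎

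### Preliminaries for Theorems 2 and 3

Every combination has risk at most $16A^2$, so we may assume that $n$ exceeds a constant.

A *finite prior* is a finitely supported law for a pair $(\theta,I)\in\Theta\times\{1,\dots,J\}$. Given this pair, let $Z_0,\dots,Z_n$ be i.i.d. from $\theta$. Set $\mathcal F=\sigma(U_0,Z_1,\dots,Z_n)$ and $\mathcal D=\sigma(Z_0,\dots,Z_n)$. For a $\sigma$-field $\mathcal H$, define

$$\Gamma_{\mathcal H}\psi=\mathbb E(\psi\mid\mathcal H,I)-\mathbb E(\psi\mid\mathcal H).$$

This is an orthogonal projection in $L_2$ that annihilates $\mathcal H$-measurable variables. Put
$$G=\mathbb E\{\Gamma_{\mathcal F}\Delta(U_0)\}^2,\qquad\Lambda=\mathbb E\lambda_I.$$
Thus $G$ is the reduction in Bayes risk from being told the label $I$. We write $\mathrm{MI}$ for mutual information.

**Lemma 1.** *Let $\Theta$ be $\Theta_R$ or $\Theta_O$, and let $b_1,\dots,b_J$ be constants. If $G\le\mathbb Eb_I$ for every finite prior, then some combination satisfies $R_\theta(\overline\Delta)\le\min_j\{R_\theta(\widehat\Delta_{n,j})+b_j\}$ for all $\theta\in\Theta$.*

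**Proof.** Fix a finite prior. Let $w_j=P(I=j\mid\mathcal F)$, $m_j=\mathbb E\{\Delta(U_0)\mid\mathcal F,I=j\}$, and $m=\sum_jw_jm_j$. With all functions evaluated at $U_0$, the combination with weights $w_j$ has Bayes risk

$$\mathbb E(\Delta-m)^2+\mathbb E\Big\{\sum_jw_j(\widehat\Delta_{n,j}-m_j)\Big\}^2\le\mathbb E(\Delta-m_I)^2+G+\mathbb E(\widehat\Delta_{n,I}-m_I)^2.$$

The right side equals $\mathbb ER_\theta(\widehat\Delta_{n,I})+G$. For a weight function $W$, let $F(W,\theta,j)$ be the risk of its combination minus $R_\theta(\widehat\Delta_{n,j})+b_j$. We have shown that every finite prior admits a $W$ with $\mathbb EF(W,\theta,I)\le0$.

The laws of $(U_0,Z_1,\dots,Z_n)$ are dominated by one probability measure $Q$. The simplex-valued functions form a convex, weakly compact subset of $L_2(Q)^J$. On this set, each $F(\cdot,\theta,j)$ is convex, and it is norm continuous by bounded convergence. It is therefore weakly lower semicontinuous.

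For a finite set $S$ of pairs $(\theta,j)$, the set $\{x\in\mathbb R^S:x\ge F(W,\cdot)\text{ for some }W\}$ is thus closed and convex. If it excluded zero, strict separation would give a prior on $S$ with $\inf_W\mathbb EF>0$, a contradiction. The weakly closed sets $\{W:F(W,\theta,j)\le0\}$ therefore have the finite intersection property. By compactness they have a common point. ∎

**Lemma 2.** *Let $w_j=P(I=j\mid\mathcal D)$ and $\ell=-\log w_I$. If $\mathbb E(S^2\mid I)\le v$, then $\mathbb E|S\ell|\le\Lambda\sqrt v$.*

**Proof.** For a label with $\pi_j=P(I=j)>0$ and for $x\ge0$,
$$P\{\ell>\log(1/\pi_j)+x\mid I=j\}=\pi_j^{-1}\mathbb E\big[w_j1\{w_j<\pi_j\exp(-x)\}\big]\le\exp(-x).$$
Thus $\{\mathbb E(\ell^2\mid I=j)\}^{1/2}\le\log(1/\pi_j)+\sqrt2$. Apply the Cauchy–Schwarz inequality given $I$, and then use $\sum_j\pi_j\log(1/\pi_j)\le\sum_j\pi_j\log(1/\omega_j)$. ∎

The chain rule bounds the information that successive observations carry about $I$ only on average over the sample size. The next lemma bounds it for the last observation.

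**Lemma 3.** *Suppose that $\mathcal D$ is generated by a random element $\mathcal C$ and $k$ pairs $(V_i,Q_i)$ that are i.i.d. with law $P$ given $(\theta,I,\mathcal C)$. Let $Q_i'$ be drawn from a kernel depending only on $(V_i,\mathcal C)$, and let $P'$ be the conditional law of $(V_i,Q_i')$. If $\mathbb E\{\chi^2(P'\|P)\mid\theta,I\}\le\rho$, then*

$$\mathrm{MI}(I;Q_i\mid\mathcal H_i)\le\Lambda\sqrt{\rho/k},$$

*where $\mathcal H_i$ is generated by $\mathcal C$, $V_i$, and the other $k-1$ pairs.*

**Proof.** Regard $\ell$ as a function of the label and the data, and let $\ell^{(i)}$ be its value when $Q_i$ is replaced by $Q_i'$. The mean of $\ell$ is the conditional entropy of $I$ given $\mathcal D$. Given $\mathcal H_i$, the variable $Q_i'$ is independent of $I$. By Gibbs' inequality, the mean of $\ell^{(i)}$ is therefore at least the conditional entropy of $I$ given $\mathcal H_i$. With $L_i=(dP'/dP)(V_i,Q_i)$, we obtain

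$$\mathrm{MI}(I;Q_i\mid\mathcal H_i)\le\mathbb E\ell^{(i)}-\mathbb E\ell=\mathbb E\{(L_i-1)\ell\}.$$

By exchangeability, the left side does not depend on $i$. Sum over $i$ and apply Lemma 2 to $S=\sum_i(L_i-1)$, for which $\mathbb E(S^2\mid I)\le k\rho$. ∎

In both models, the density of $(T,Y)$ given $U$ is bounded below on $\{0,1\}\times[0,1]$. Apply Lemma 3 with $\mathcal C$ empty, $V_i=U_i$, $Q_i=(T_i,Y_i)$, and $Q_i'$ uniform on that set. The result is

$$\mathrm{MI}(I;T_0,Y_0\mid\mathcal F)\le C\Lambda n^{-1/2}. \tag{A.2}$$

We also need pilot estimators. Suppose $\gamma>0$. In $\Theta_R$, take $m$ observations and average $HY$ within cubes of side $1/\lceil m^{1/(2\beta+p)}\rceil$, using zero in empty cubes and clipping to $[-2A,2A]$. The oscillation of $\Delta$ in a cube is $O(m^{-\gamma/2})$. Each cube count is binomial with mean at least $cm^\gamma$. The mean squared error is thus at most $Cm^{-\gamma}$ at every point.

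Let $r=\max(3,\lceil2/\gamma\rceil)$. Let $\tilde\Delta$ be the pointwise median of $2r-1$ such estimators, computed on equal disjoint blocks from the first quarter of $Z_1,\dots,Z_n$. An error larger than $x$ requires $r$ block errors larger than $x$. So $d=\Delta-\tilde\Delta$ satisfies

$$P_\theta(|d(u)|>x)\le C(n^{-\gamma}/x^2)^r. \tag{A.3}$$

With $\epsilon=n^{-\gamma/4}$, it follows uniformly in $\theta$ and $u$ that

$$\mathbb E_\theta d(u)^2\le Cn^{-\gamma},\qquad\mathbb E_\theta d(u)^4\le Cn^{-2\gamma},\qquad P_\theta(|d(u)|>\epsilon)\le C/n. \tag{A.4}$$

If $\gamma=0$, these bounds hold with $\tilde\Delta=0$ and $\epsilon=2A$. In $\Theta_O$, take $\gamma=2/(2+p)$ and apply the same construction to the averages of $Y$ within each arm, clipping to $[-A,A]$. Then (A.3) and (A.4) hold for the errors of $\tilde f_0$, $\tilde f_1$, and $\tilde\Delta=\tilde f_1-\tilde f_0$.

Below, $\mathcal C=\mathbf Z^{(1)}$ and $\mathcal E=\{0,n_1+1,\dots,n\}$.

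### Proof of Theorem 2

Fix a finite prior. For $i\in\mathcal E$, let $X_i=Y_i-T_i\tilde\Delta(U_i)$ be the imputed control response. We keep $V_i=(U_i,X_i)$ and redraw only $Q_i=T_i$, from $\text{Bernoulli}(e(U_i))$.

Given $(\theta,\mathcal C,U_i=u)$, the density of $X_i$ in arm $t$ is $\varphi_t(x)=\phi_u\{x-f_0(u)-td(u)\}$. Its marginal density is $\varphi=e\varphi_1+(1-e)\varphi_0$, where $e=e(u)$. By condition 3, the conditional $\chi^2$ divergence caused by redrawing is

$$e\int\frac{(\varphi-\varphi_1)^2}{\varphi_1}+(1-e)\int\frac{(\varphi-\varphi_0)^2}{\varphi_0}\le Bd(u)^2.$$

This bound does not involve $f_0$. Lemma 3 and (A.4) give

$$\mathrm{MI}(I;T_0\mid\mathcal F,X_0)\le C\Lambda n^{-(1+\gamma)/2}. \tag{A.5}$$

Let $g$ and $g_I$ be the densities of $X_0$ given $\mathcal F$ and given $(\mathcal F,I)$. Let $s(x)=\mathbb E(H_0\mid\mathcal F,X_0=x)$, and define $s_I(x)$ by conditioning also on $I$. Since $\mathbb E(H_0X_0\mid\theta,I,\mathcal F)=d(U_0)$,

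$$\begin{aligned}\Gamma_{\mathcal F}\Delta(U_0)&=\int x(s_Ig_I-sg)\,dx\\&=\int x(s_I-s)\sqrt{g_Ig}\,dx+\int x(s_I\sqrt{g_I}+s\sqrt g)(\sqrt{g_I}-\sqrt g)\,dx.\end{aligned} \tag{A.6}$$

We have $\int x^2g\le C$, so the square of the first term is at most $C\int(s_I-s)^2g_I$. By Pinsker's inequality and the boundedness of $H_0$, its mean is at most a constant times the left side of (A.5).

For the second term, note that $\mathbb E(H_0\mid\theta,I,\mathcal F,X_0=x)=(\varphi_1-\varphi_0)(x)/\varphi(x)$. Conditions 1 and 3 give $\int x^2(\varphi_1-\varphi_0)^2/\varphi\le Cd(U_0)^2$. By Jensen's inequality,

$$\int x^2s_I^2g_I\le C\,\mathbb E\{d(U_0)^2\mid\mathcal F,I\},\qquad\int x^2s^2g\le C\,\mathbb E\{d(U_0)^2\mid\mathcal F\}.$$

The squared Hellinger distance $\int(\sqrt{g_I}-\sqrt g)^2$ is at most 2. Its mean is at most $\mathrm{MI}(I;X_0\mid\mathcal F)$, which is bounded by (A.2). Apply the Cauchy–Schwarz inequality and $d^2\le\epsilon^2+16A^21\{|d|>\epsilon\}$. The second term in (A.6) then has mean square at most $C\epsilon^2\Lambda n^{-1/2}+C/n$.

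Since $\epsilon^2\le Cn^{-\gamma/2}$, we conclude that $G\le C\Lambda n^{-(1+\gamma)/2}$. Lemma 1 completes the proof. ∎

### Proof of Theorem 3

Fix a finite prior. Here $\gamma=2/(2+p)$, so $(1+\gamma)/2=(p+4)/(2p+4)$. Write $\Gamma=\Gamma_{\mathcal D}$ and $\mu_i=f_{T_i}(U_i)$. By exchangeability, $G_0=\mathbb E(\Gamma\mu_i)^2$ does not depend on $i$.

*The observed regression values.* Let $\hat\sigma^2$ be the average of $\{Y_i-\tilde f_{T_i}(U_i)\}^2$ over the second quarter of the sample, clipped to $[\underline\sigma^2,\overline\sigma^2]$. Given $\theta$ and the pilots, the summands are i.i.d. with bounded variance. Their mean exceeds $\sigma^2$ by the pilots' mean squared error. By (A.4),
$$\mathbb E(\hat\sigma^2-\sigma^2)^2\le C(n^{-1}+n^{-2\gamma}).$$

For $i\in\mathcal E$, differentiate the finite mixtures defining $w_I$ with respect to $Y_i$. This gives

$$\partial_i\log w_I=\Gamma(-\varepsilon_i/\sigma^2)=\hat\sigma^{-2}\Gamma\mu_i+\Gamma\xi_i,\qquad\xi_i=\varepsilon_i(\hat\sigma^{-2}-\sigma^{-2}).$$

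Because $\varepsilon_i$ and $\hat\sigma$ are independent given $\theta$, we have $\mathbb E\xi_i^2\le C(n^{-1}+n^{-2\gamma})$.

Put $v_i=\mu_i-\tilde f_{T_i}(U_i)$, which does not depend on the responses indexed by $\mathcal E$. The derivatives above grow at most linearly in the responses. Gaussian integration by parts, conditional on $(\theta,I,\mathcal C)$ and all covariates and treatments, therefore gives

$$\sum_{i\in\mathcal E}\mathbb E(v_i\,\partial_i\log w_I)=\mathbb E\Big(\log w_I\sum_{i\in\mathcal E}\frac{v_i\varepsilon_i}{\sigma^2}\Big)\le C\Lambda n^{(1-\gamma)/2}.$$

The inequality follows from Lemma 2 and (A.4). Since $\Gamma$ is an orthogonal projection and $\Gamma v_i=\Gamma\mu_i$, each term on the left is at least $G_0/\overline\sigma^2-(G_0\mathbb E\xi_i^2)^{1/2}$. Hence

$$G_0\le C\{\Lambda n^{-(1+\gamma)/2}+n^{-1}+n^{-2\gamma}\}. \tag{A.7}$$

*Matching.* For $t\in\{0,1\}$, the random function $g_t(u)=\Gamma f_t(u)$ is $2L$-Lipschitz and bounded by $2A$. As in RYV, partition the covariate space into cubes of side $h=1/\lfloor(cn/\log n)^{1/p}\rfloor$. If $c$ is small, Chernoff's bound shows that with probability at least $1-C/n$, every cube is occupied and each arm supplies at least a fixed fraction of its observations. On this event,

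$$\sum_{i=0}^ng_t(U_i)^2\le C\sum_{i:T_i=t}g_t(U_i)^2+Cnh^2.$$

When $T_i=t$, we have $g_t(U_i)=\Gamma\mu_i$. Exchangeability now yields

$$\mathbb E\{\Gamma\Delta(U_0)\}^2\le C(G_0+h^2+n^{-1}). \tag{A.8}$$

*Removing $(T_0,Y_0)$.* Let $\psi=d(U_0)$, and split it as $\psi'+\psi''$ with $\psi'=\psi1\{|\psi|\le\epsilon\}$. The tower property gives

$$\Gamma_{\mathcal F}\Delta(U_0)=\mathbb E\{\Gamma\Delta(U_0)\mid\mathcal F,I\}+\Gamma_{\mathcal F}\mathbb E(\psi'\mid\mathcal D)+\Gamma_{\mathcal F}\mathbb E(\psi''\mid\mathcal D).$$

The mean square of the first term is bounded by (A.8). The second term is a difference of integrals of a function bounded by $\epsilon$, taken against the laws of $(T_0,Y_0)$ given $(\mathcal F,I)$ and given $\mathcal F$. By Pinsker's inequality and (A.2), its mean square is at most $C\epsilon^2\Lambda n^{-1/2}$. The mean square of the third term is at most $\mathbb E(\psi'')^2\le C/n$.

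Finally, $n^{-2\gamma}\le\max(n^{-1},n^{-2/p})$. With (A.7), this shows that $G\le C\{h^2+\Lambda n^{-(1+\gamma)/2}\}$, and Lemma 1 applies. ∎

### Proof of Theorem 4

*A family of effects.* Fix a nonzero smooth function $0\le g\le1$ with compact support in $(0,1)^p$. Divide the unit cube into $M=r^p$ congruent cubes with lower corners $z_m/r$. Set $b_m(u)=\tau g(ru-z_m)$ and $\Delta_x=\sum_mx_mb_m$. Let $a>0$ be a small constant and $0\le\tau\le ar^{-\beta}$. For $x\in[-1,1]^M$,
$$|\Delta_x(u)-\Delta_x(u')|\le C\tau\min(1,r\|u-u'\|).$$
So $\Delta_x$ is bounded by $A$ and satisfies condition 4.

Let $x$ be uniform on $\{-1,1\}^M$, and generate the sample with effect $\Delta_x$. Define

$$s_m=\sigma^{-2}\sum_iT_ib_m(U_i)^2,\qquad V_m=\sigma^{-2}\sum_iT_ib_m(U_i)Y_i.$$

The posterior is $\Pi(y)=\prod_m\{1+\exp(-2y_mV_m)\}^{-1}$. Given the covariates and treatments, the variables $2x_mV_m$ are independent with laws $N(2s_m,4s_m)$.

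For $\xi\sim N(2s,4s)$, put
$$q(s)=\mathbb E\{1+\exp(\xi)\}^{-1},\qquad h(s)=\mathbb E\log_2\{1+\exp(-\xi)\}.$$
These are half the Bayes squared error and the conditional entropy of a random sign observed at signal-to-noise ratio $s$. Both are nonincreasing, because noise can be added. Also $h\ge q$, because $-\log_2(1-z)\ge z$.

The density of $\xi$ at $y$ is $(8\pi s)^{-1/2}\exp\{-s/2+y/2-y^2/(8s)\}$. For $s\ge1$, the factor $\exp\{-y^2/(8s)\}$ lies between $\exp(-y^2/8)$ and 1. Integrating these bounds, and using continuity and positivity for $s\le1$, gives

$$c\exp(-s)\le q(s)\le C\exp(-s/2),\qquad\mathbb E\log_2^2\{1+\exp(-\xi)\}\le Cq(s). \tag{A.9}$$

Let $\mu=M\,\mathbb Eq(s_1)$, $\iota=-\log_2\Pi(x)$, and $\bar h=\mathbb E\iota\ge\mu$. Let $x''$ be an independent draw from $\Pi$ given the sample, and write $\mathrm{ham}$ for Hamming distance.

One observation contributes a nonnegative amount to at most one $s_m$. Its vector of contributions is negatively associated: increasing functions of disjoint sets of coordinates, normalized to vanish at zero, are nonnegative and have product zero. Negative association is preserved under independent unions and under increasing functions of disjoint sets of variables (Joag-Dev and Proschan, 1983). So the $h(s_m)$ have nonpositive pairwise covariances, as do the $q(s_m)$. The law of total variance and (A.9) give

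$$\operatorname{Var}\iota\le C_0\mu,\qquad\mathbb E\,\mathrm{ham}(x,x'')=\mu,\qquad\operatorname{Var}\mathrm{ham}(x,x'')\le\mu. \tag{A.10}$$

*Revealing hash bits.* Let $\zeta_1,\zeta_2,\dots$ be independent, uniformly random maps from $\{-1,1\}^M$ to $\{0,1\}$, independent of $x$ and the sample. Let $\mathcal K_k$ be generated by the sample, the maps, and $\zeta_1(x),\dots,\zeta_k(x)$. The *bin* of $x$ is the set of sign vectors that share these $k$ values. If $x'$ is an independent copy of $x$ given $\mathcal K_k$, then

$$v(k):=\mathbb E\|x-\mathbb E(x\mid\mathcal K_k)\|^2=2\,\mathbb E\,\mathrm{ham}(x,x').$$

**Lemma 4.** *There are an absolute constant $\mu_0$ and, for each $\delta>0$, a constant $t(\delta)\ge1$ with the following property. If $\mu\ge\mu_0$, there is an integer $k_0\ge0$ such that $v(k_0)\ge\mu/2$, and $v(k)\le\delta\mu$ whenever $k\ge k_0+t(\delta)\sqrt\mu$.*

**Proof.** Set $k_0=\lfloor\bar h-\sqrt{8C_0\mu}\rfloor-6$, which is nonnegative for large $\mu$. First take $k=k_0$. Let $S$ be the $\Pi$-mass of the bin of $x$. Let $S'$ be the mass of those members $y\ne x$ of the bin with $\mathrm{ham}(x,y)\le\mu/2$. Then

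$$P\{\mathrm{ham}(x,x')\le\mu/2\}=\mathbb E\{(2^{-\iota}+S')/S\}.$$

There are at most $2^k$ bins, and given the sample and the maps, each contains $x$ with probability equal to its mass. Hence $P(S<2^{-k-3})\le1/8$. By (A.10), $P(\iota<k+6)\le1/8$. Each $y\ne x$ falls in the bin with probability $2^{-k}$, so
$$\mathbb ES'\le2^{-k}P\{\mathrm{ham}(x,x'')\le\mu/2\}\le2^{-k}\cdot4/\mu.$$
Outside the two exceptional events, $(2^{-\iota}+S')/S\le1/8+2^{k+3}S'$. Therefore
$$P\{\mathrm{ham}(x,x')\le\mu/2\}\le3/8+32/\mu\le1/2$$
when $\mu\ge256$. This proves $v(k_0)\ge\mu/2$.

Now let $k\ge\bar h+2t\sqrt\mu$ with $t\ge1$. Estimate $x$ by the member of its bin with the largest $\Pi$-mass. At most $2^\iota$ vectors have mass at least $\Pi(x)$. The error probability is thus at most

$$P(\iota>\bar h+t\sqrt\mu)+2^{\bar h+t\sqrt\mu-k}\le C_0t^{-2}+2^{-t}=:\epsilon_t.$$

It follows that $P(x\ne x')\le2\epsilon_t$. Take $x''$ independent of all other variables given the sample. Then $(x',x'')$ has the same law as $(x,x'')$, so the triangle inequality and (A.10) give $\mathbb E\,\mathrm{ham}(x,x')^2\le9\mu^2$. By the Cauchy–Schwarz inequality, $v(k)\le6\mu\sqrt{2\epsilon_t}$. Choose $t$ so that this is at most $\delta\mu$, and take $t(\delta)=2t+\sqrt{8C_0}+7$. ∎

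*The candidates.* Put $K=\lfloor\log_2J\rfloor$. We claim that for every $k\ge0$,

$$\mathcal P_n(C_*,J,\Theta_0)\ge\|b_1\|_2^2\{v(k)-C_*v(k+K)\}. \tag{A.11}$$

Condition on the first $k+K$ maps and the first $k$ hash values. For some realization, the conditional version of $v(k)-C_*v(k+K)$ is at least its mean. Fix that realization. The prior is now uniform on one bin, and the next $K$ hash values define a label $I=I(x)$ with at most $J$ values.

Let candidate $j$ be the posterior mean of $\Delta_x$ given the sample and $I=j$, or zero if that label is unused. Its fitted functions have the form $\Delta_y$ with $y\in[-1,1]^M$. The Bayes risk of any estimator is at least $\|b_1\|_2^2$ times the conditional version of $v(k)$. The prior mean of $\min_jR_\theta(\widehat\Delta_{n,j})$ is at most that of $R_\theta(\widehat\Delta_{n,I})$, which is $\|b_1\|_2^2$ times the conditional version of $v(k+K)$. This proves (A.11).

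*Choice of scale.* Let $N=n^{1-\gamma}$. We show that there is a constant $w_0$ such that every target value $\mu\in[1,N/w_0^2]$ can be obtained with

$$\|b_1\|_2^2\ge\frac{\sigma^2}{4n}\log\frac N\mu. \tag{A.12}$$

Put $w=\sqrt{N/\mu}\ge w_0\ge2^p$ and $r=\lceil(w\mu)^{1/p}\rceil$. Then $w\mu\le M\le2^pw\mu=2^pN/w$. Write $\bar s=\mathbb Es_1=n\|b_1\|_2^2/(2\sigma^2)$.

At $\tau=0$, we have $M\mathbb Eq(s_1)=M/2\ge\mu$. At $\tau=ar^{-\beta}$, we have $\bar s\ge c(N/M)^{1+2\beta/p}\ge cw$. The summands of $s_1$ are independent and lie in $[0,a^2/\sigma^2]$, so $\mathbb E\exp(-s_1/2)\le\exp(-c\bar s)$. At this $\tau$, (A.9) gives
$$M\mathbb Eq(s_1)\le Cw\mu\exp(-cw)\le\mu$$
if $w_0$ is large. By continuity, some admissible $\tau$ gives $M\mathbb Eq(s_1)=\mu$.

For that $\tau$, Markov's inequality and (A.9) yield

$$1/w\ge\mathbb Eq(s_1)\ge\tfrac12q(2\bar s)\ge c\exp(-2\bar s).$$

After increasing $w_0$, we obtain $\bar s\ge(\log w)/4$, which is (A.12). Choose $n_0$ so that $N/w_0^2\ge\mu_0$ for $n\ge n_0$.

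*Part (i).* Take $\mu=N/w_0^2$. By Lemma 4, $v$ falls by at least $\mu/4$ over $\lceil t(1/4)\sqrt\mu/K\rceil$ consecutive steps of length $K$. One of these steps satisfies
$$v(k)-v(k+K)\ge c\min(\mu,K\sqrt\mu).$$
By (A.11) and (A.12), $\mathcal P_n(1,J,\Theta_0)\ge c\min(N,K\sqrt N)/n$. This is the stated bound.

*Part (ii).* Let $t=t\{1/(4C_*)\}$ and $\mu=\min(K^2/t^2,N/w_0^2)$. Choose $J_*$ so that $K^2/t^2\ge\mu_0$ for $J\ge J_*$. Since $K\ge t\sqrt\mu$, Lemma 4 gives $v(k_0)-C_*v(k_0+K)\ge\mu/4$. Therefore

$$\mathcal P_n(C_*,J,\Theta_0)\ge\frac{\sigma^2\mu}{16n}\log\frac N\mu.$$

If $\mu=N/w_0^2$, this is a constant multiple of $n^{-\gamma}$. Otherwise $\mu=K^2/t^2$ and $N/\mu\ge\max(w_0^2,N/K^2)$, which gives the second term in the stated minimum. ∎
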